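# Caching with Exact Request Delay Information: The Cost of a Finite Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even if a user knows exactly when each pushed content item will be requested, a buffer of $L$ items yields fewer hits than an infinite buffer with mean occupancy $L$. In this paper, the leading term of this loss is determined. Items of equal size arrive as a light-tailed renewal process of rate $\lambda$, and $L$ grows in proportion to $\lambda$. The request delays are i.i.d., with a density that is continuous and positive near the caching threshold. The optimal policy, Belady's rule, is shown to lose $(C+o(1))\lambda^{-2/3}\ln\lambda$ in hit ratio, where $C$ is explicit up to one universal factor. The spare buffer that offsets this loss is therefore of order $L^{1/3}\ln L$, whereas timers with blocking need order $\sqrt L$ under Poisson arrivals. The proof compares the dual of the caching problem with an optimal path in a Brownian potential. The same law is proved for optimal offline paging with independent requests, when the popularity is uniform or Zipf with exponent below one and the cache holds a fixed fraction of the pages.

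## I. Introduction

A pushed content item occupies the user's buffer only until it is requested or discarded, so one unit of storage can serve many items in turn. Chen and Poor [1] quantified this reuse in terms of the request delay information (RDI) of [2]. For an infinite buffer, they found the largest hit ratio $\breve r(s)$ attainable with mean occupancy $\lambda s$. For a buffer of size $L$, they kept the same timer policies and blocked items that find the buffer full. With Poisson arrivals and offered load $L$, this loses a fraction of order $L^{-1/2}$ of the hits. It is natural to ask how much of the loss is due to the buffer itself and how much to the policy.

When the RDI is exact, the optimal policy is known. Belady's rule, also called MIN, discards the item that will be requested last [3], [4]. Its counterpart under a mean occupancy constraint is the threshold rule VMIN of Prieve and Fabry [5], and the same relaxation was used to bound optimal caching on traces by Berger, Beckmann, and Harchol-Balter [6]. Knuth [7] studied MIN under uniformly random requests. To our knowledge, however, the order of the gap between MIN and VMIN for large buffers has not been determined.

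The closest quantitative results concern reusable resources. For Poisson arrivals, Levi and Radovanović [8] showed that static admission has relative loss $O(L^{-1/2})$. Balseiro, Ma, and Zhang [9] obtained $L^{-2/3}$, up to logarithmic factors, for a smooth, strictly curved reward. In their model the durations are not observed, and their lower bound covers only policies that depend on the number of free units. Logarithmic losses for finitely many classes, and the value of lookahead, are studied in [10] and [11].

In this paper, we find the exact leading term under exact RDI. Suppose that $L/\lambda\to s$, that the arrivals form a light-tailed renewal process with squared coefficient of variation $c^2$, and that the delay density is continuous and positive near the threshold. Then the optimal hit ratio $r_L$ satisfies

$$\breve r(L/\lambda)-r_L\sim\frac{\alpha}{3}\big(v^2|\breve r''(s)|\big)^{1/3}\frac{\ln\lambda}{\lambda^{2/3}},\qquad v=2\breve r(s)+(c^2-1)\breve r(s)^2 .$$

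No policy does better, even if it knows all future arrivals. Here $\alpha$ is the ground state constant of a path in a Brownian potential, whose existence was proved by Otto, Palmieri, and Wagner [12]. That model is also studied in [13], [14], and is related to the matching problem of Leighton and Shor [15]. Our contribution is to show that it governs optimal caching, both for pushed content and for classical paging with independent requests.

Section II presents the system model, and Section III develops the dual representation and the Gaussian tools. Section IV proves the law under four conditions on the traffic. These are verified for renewal arrivals in Section V and for paging in Section VI. Examples and conclusions follow in Sections VII and VIII.

## II. System Model

Items of equal size arrive at the times $\tau_k$ of a stationary renewal process. The interarrival times are $Z_k/\lambda$, where $Z_k>0$ has a fixed law with mean $1$, variance $c^2$, and a finite exponential moment. Thus $c^2=1$ for Poisson arrivals and $c^2=0$ for periodic ones.

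Item $k$ is requested once, at time $\tau_k+X_k$. The delays $X_k$ are i.i.d. and independent of the arrivals, with $P(x)=\Pr\{X\le x\}=\int_0^xp(u)\,du$. We allow $X=\infty$ for an item that is never requested. The RDI is *exact*, meaning that $X_k$ is revealed at time $\tau_k$. An item is a hit if it is kept throughout its *request interval* $(\tau_k,\tau_k+X_k)$.

With an infinite buffer and mean occupancy $\lambda s$, the allocation of [1, Section IV-A] caches the items whose delay is at most a threshold $t$. Hence

$$\breve r(s)=P(t),\qquad s=\int_0^txp(x)\,dx. \tag{1}$$

Indeed, Little's law gives $\mathbb E[X;\text{hit}]\le s$ for any policy, so

$$\Pr\{\text{hit}\}\le s/t+\mathbb E[(1-X/t)^+;\text{hit}]\le P(t). \tag{2}$$

Where $p$ is continuous and positive, $\breve r'(s)=1/t$ and $\breve r''(s)=-1/(t^3p(t))$.

For a buffer of size $L$, let $H(a,b)$ be the largest number of request intervals contained in $[a,b]$ that can be selected so that no instant is covered more than $L$ times. Belady's rule, which may discard the arriving item, attains $H(0,T)$ for every $T$ [4]. The optimal hit ratio is

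$$r_L=\lim_{T\to\infty}\frac{\mathbb EH(0,T)}{\lambda T}.$$

Our aim is to find $\breve r(L/\lambda)-r_L$ as $\lambda\to\infty$. Below, $C$ denotes a constant that does not depend on $\lambda$ and may change from line to line.

## III. From a Finite Buffer to a Brownian Potential

In this section, we express the optimal number of hits as a minimum over paths and prepare the tools for estimating it.

### A. A Dual Representation

A *cut sequence* is a vector $z$ with $0=z_0<z_1<\dots<z_m=T$, where $m$ is arbitrary. Its *gaps* $[z_{i-1},z_i]$ have lengths $\Delta z_i=z_i-z_{i-1}$. Let $N(a,b)$ count the request intervals contained in $[a,b]$, and put

$$N(z)=\sum_{i=1}^mN(z_{i-1},z_i),\qquad D=\min_z\{mL+N(z)\}.$$

The following lemma rests on the standard integrality of interval packing [16].

**Lemma 1.** We have $D=H(0,T)+L$. For stationary traffic, $r_L$ exists and $0\le\mathbb ED/T-\lambda r_L\le L/T$.

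*Proof:* The incidence matrix of instants and intervals is totally unimodular. Hence $H(0,T)$ is the value of its linear relaxation, and the dual has an integral optimum. Such an optimum chooses some instants at price $L$ each and pays $1$ for every interval containing none of them. With $m-1$ chosen instants, it costs $(m-1)L+N(z)$.

Moreover, $0\le H(0,T+T')-H(0,T)-H(T,T+T')\le L$. So $\mathbb EH(0,T)$ is superadditive in $T$ and $\mathbb EH(0,T)+L$ is subadditive, which gives the second claim. ∎

Let $t$ solve (1) with $s=L/\lambda$. Put $r=P(t)$ and $\Phi(x)=\int_0^xP(u)\,du$. The mean cost of a gap of length $x$ is

$$L+\lambda\Phi(x)=\lambda rx+\lambda\phi(x),\qquad\phi(x)=\int_t^x(P(u)-r)\,du\ge0. \tag{3}$$

The terms $\lambda rx$ add up to $\lambda rT$, the infinite-buffer throughput. The loss arises because the cuts can move to instants where unusually many short intervals overlap, while paying the nearly quadratic penalty $\lambda\phi$.

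### B. Gaussian Comparison

Let $(G_j)$ and $(G_j')$ be centered Gaussian vectors in $\mathbb R^J$, and let $b_j$ be constants. We use two classical facts.

**(G1)** If $\operatorname{Var}(G_j-G_k)\le\operatorname{Var}(G'_j-G'_k)+\gamma$ for all $j,k$, then
$$\mathbb E\max_j(G_j-b_j)\le\mathbb E\max_j(G'_j-b_j)+\sqrt{\gamma\ln J}.$$
For $\gamma=0$, this is the Sudakov–Fernique inequality with means [17], which extends to separable processes. The general case follows by adding independent $\mathcal N(0,\gamma/2)$ variables to $G'$.

**(G2)** Suppose that $\operatorname{Var}G_j\le V$ for all $j$, and split the indices into $Q$ groups. Then $\mathbb E\max_j(G_j-b_j)$ exceeds the largest expected maximum over a single group by at most $\sqrt{2V\ln Q}$. This holds because each group maximum is sub-Gaussian with variance factor $V$ [18].

The next lemma replaces the traffic by a Gaussian field. Its proof is the smooth-maximum argument of [19], [20], combined with Stein's treatment of local dependence. In a *dependency graph*, any two disjoint families of variables not joined by an edge are independent.

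**Lemma 2.** Let $\xi_1,\dots,\xi_K$ be centered random vectors in $\mathbb R^J$, $J\ge2$, with $\|\xi_k\|_\infty\le C$ and a dependency graph of degree at most $C$. Let $\Xi=\sum_k\xi_k$, and let $G$ be centered Gaussian with the same covariance. Then, uniformly in $b$,
$$\mathbb E\max_j(\Xi_j-b_j)-\mathbb E\max_j(G_j-b_j)=O(K^{1/3}\ln^{2/3}J).$$

*Proof:* The function $F(x)=\beta^{-1}\ln\sum_je^{\beta(x_j-b_j)}$ is within $\beta^{-1}\ln J$ of the maximum. Its third derivative is $\beta^2$ times a third central moment, so it is at most $8\beta^2$ on vectors of unit supremum norm.

Take $G$ independent of the $\xi_k$, and put $Y=\sqrt\theta\,\Xi+\sqrt{1-\theta}\,G$. Write $l\sim k$ if $l$ equals $k$ or is adjacent to it. Gaussian integration by parts gives
$$2\frac{d}{d\theta}\mathbb EF(Y)=\sum_k\Big(\theta^{-1/2}\,\mathbb EF'(Y)[\xi_k]-\sum_{l\sim k}\big\langle\mathbb EF''(Y),\mathbb E\,\xi_k\otimes\xi_l\big\rangle\Big).$$

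Obtain $Y_k$ from $Y$ by deleting the terms $\xi_i$ with $i\sim k$, and $Y_{kl}$ by also deleting those with $i\sim l$. By independence, $\mathbb EF'(Y_k)[\xi_k]=0$. Taylor's formula therefore gives
$$\theta^{-1/2}\,\mathbb EF'(Y)[\xi_k]=\sum_{l\sim k}\mathbb EF''(Y_{kl})[\xi_k,\xi_l]+O(\beta^2).$$
Each expectation on the right factorizes, because $Y_{kl}$ is independent of $(\xi_k,\xi_l)$. Replacing $\mathbb EF''(Y_{kl})$ by $\mathbb EF''(Y)$ then costs $O(\beta^2)$. Thus $\mathbb EF(\Xi)-\mathbb EF(G)=O(K\beta^2)$, and we choose $\beta=(\ln J/K)^{1/3}$. ∎

### C. Paths in a Brownian Potential

A *bridge* of length $n$ is a real vector $(h_0,\dots,h_n)$ with $h_0=h_n=0$. For independent two-sided standard Brownian motions $W_i$, define
$$W(h)=\sum_iW_i(h_i),\qquad\mathcal E(h)=\tfrac12\sum_i(\Delta h_i)^2,\qquad M_n=\mathbb E\sup_h\{W(h)-\mathcal E(h)\},$$
where the supremum is over bridges. Note that $\operatorname{Var}(W(h)-W(h'))=\|h-h'\|_1$. For $A,K>0$, scaling heights by $(A/K^2)^{1/3}$ gives

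$$\mathbb E\sup_h\{\sqrt A\,W(h)-K\mathcal E(h)\}=(A^2/K)^{1/3}M_n. \tag{4}$$

**Lemma 3.** There is a constant $\alpha\in(0.05,0.58)$ such that $M_n\sim\alpha n\ln n$ as $n\to\infty$ through powers of two. The same holds if the supremum is restricted to $\mathcal E(h)\le n\ln^{7/6}n$.

Apart from the numerical bounds, this follows from [12, Theorem 2]. The Appendix gives a short direct proof.

## IV. The Cost of a Finite Buffer under General Traffic

In this section, the request intervals form an arbitrary random collection. Its mean is described by a distribution $P$ with density $p$, which may depend on $\lambda$.

### A. Conditions on the Traffic

Define $t,r,\Phi,\phi$ as in (3). We assume that $t$, $r$, and $L/\lambda$ have positive finite limits. We also assume that $p(x)\to\kappa\in(0,\infty)$ whenever $\lambda\to\infty$ and $x-t\to0$. For large $\lambda$, it follows that

$$C^{-1}\min\{(x-t)^2,|x-t|\}\le\phi(x)\le C(x-t)^2,\qquad x\ge0. \tag{5}$$

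Let $n$ be the largest power of two not exceeding $\lambda^{1/3}\ln^{-2/3}\lambda$. Set $T=nt\lceil\lambda/n\rceil$, which is of order $\lambda$. A cut sequence is *regular* if $|\Delta z_i-t|\le\lambda^{-1/20}$ for all $i$. Uniformly over regular sequences,

$$m=(1+o(1))T/t,\qquad\phi(\Delta z_i)=\tfrac12(\kappa+o(1))(\Delta z_i-t)^2. \tag{6}$$

We impose four conditions.

**(C1) Moments.** We have $\mathbb EN(a,b)=\lambda\Phi(b-a)+O(1)$ uniformly, and $\mathbb EN(0,T)^2=O(\lambda^4)$.

**(C2) Concentration.** With probability $1-O(\lambda^{-4})$, both of the following hold. First, $|N(a,b)-\lambda\Phi(b-a)|\le\lambda^{3/4}(1+b-a)$ for all $0\le a<b\le T$. Second, every window of length $1/\lambda$ in $[0,2T]$ contains at most $\ln^2\lambda$ endpoints of request intervals.

**(C3) Local dependence.** For regular $z$, we have $N(z)-\mathbb EN(z)=R+\sum_k\xi_k(z)$, where $R$ is centered and does not depend on $z$. The $O(\lambda T)$ random functions $\xi_k$ are centered and uniformly bounded, and have a dependency graph of bounded degree.

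**(C4) Variance.** There is a constant $v>0$ with the following property. For every $\eta>0$ there is $C_\eta$ such that, for large $\lambda$,
$$\big|\operatorname{Var}(N(z)-N(z'))-v\lambda\|d\|_1\big|\le\eta\lambda\|d\|_1+C_\eta\big(\lambda\|d\|_2^2+T\big),\qquad d=z'-z,$$
for all regular $z,z'$ with the same number of gaps.

### B. Regularity of the Optimal Cuts

For a family $\mathcal Z$ of cut sequences, write $D_{\mathcal Z}=\min_{z\in\mathcal Z}\{mL+N(z)\}$. Let $\mathcal Z_1$ consist of the regular sequences whose interior cuts lie in $\lambda^{-1}\mathbb Z$.

**Lemma 4.** Under (C1) and (C2), $\mathbb ED_{\mathcal Z_1}\le\mathbb ED+O(T\ln^2\lambda)$.

*Proof:* Work on the event in (C2), and put $\epsilon=\lambda^{-1/4}$. The quantity (3) is at least $\max\{L,\lambda rx\}$. Hence every gap of length $x$ costs $(1+O(\epsilon))\lambda(rx+\phi(x))$.

Take a minimizing sequence and a run of consecutive gaps with total length $\ell\ge t$. This run costs no more than a partition of the same window into $\lceil\ell/t\rceil$ equal gaps. By (5), that partition has $\sum\phi\le C/\ell$. Therefore

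$$\sum_{i\in\text{run}}\phi(\Delta z_i)\le C(\epsilon\ell+1/\ell). \tag{7}$$

Applied to a single gap, (7) and the linear growth in (5) show that all gaps have bounded length. Each gap then lies in a run whose length is of order $\epsilon^{-1/2}$. Applying (7) to this run gives $|\Delta z_i-t|\le C\lambda^{-1/16}$.

Rounding the interior cuts thus produces a member of $\mathcal Z_1$. It affects only intervals with an endpoint within $1/\lambda$ of a cut, so it costs $O(T\ln^2\lambda)$.

Outside the event in (C2), we use $D_{\mathcal Z_1}\le C\lambda T+N(0,T)$. By (C1) and the Cauchy–Schwarz inequality, this contributes $O(1)$ to the expectation. ∎

### C. The Leading Term of the Loss

**Theorem 1.** Under the assumptions of Subsection IV-A,
$$\lambda r-\frac{\mathbb ED}{T}\sim\frac{\alpha}{3t}\Big(\frac{v^2}{\kappa}\Big)^{1/3}\lambda^{1/3}\ln\lambda .$$

*Proof:* Call a quantity *negligible* if it is $o(T\lambda^{1/3}\ln\lambda)$, and fix a small $\eta>0$.

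*Step 1: Gaussian replacement.* Let $G(z)$ be the centered Gaussian field with the covariance of $\sum_k\xi_k(z)$. For a family $\mathcal Z$ of regular sequences with $\ln|\mathcal Z|=O(T\ln\lambda)$, define
$$\Gamma(\mathcal Z)=\mathbb E\max_{z\in\mathcal Z}\Big\{G(z)-\lambda\sum_i\phi(\Delta z_i)\Big\}.$$
By (3), (C1), (C3), and Lemma 2 applied to $-\xi_k$,

$$\lambda rT-\mathbb ED_{\mathcal Z}=\Gamma(\mathcal Z)+O(T\lambda^{1/3}\ln^{2/3}\lambda). \tag{8}$$

The error is negligible.

*Step 2: Upper bound.* By Lemma 4 and (8), it suffices to bound $\Gamma(\mathcal Z_1)$. Group the sequences according to $m$ and the values $z_0,z_n,z_{2n},\dots,z_m$. The logarithm of the number of groups is $O((T/n)\ln\lambda)$, and $\operatorname{Var}G(z)=O(\lambda T)$ by (C3). By (G2), passing to the best single group costs
$$O\big(T\sqrt{\lambda\ln\lambda/n}\big)=O(T\lambda^{1/3}\ln^{5/6}\lambda),$$
which is negligible.

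Within a group, write $z=\bar z+y$, where $\bar z$ interpolates the prescribed cuts linearly in the index. Then $y$ is a concatenation of $\lceil m/n\rceil$ bridges of length at most $n$. On each bridge, $\Delta\bar z$ is constant and $\Delta y$ sums to zero. Hence (6) gives $\sum_i\phi(\Delta z_i)\ge(\kappa-\eta)\mathcal E(y)$.

Let $g_i$ be standard normal variables, independent of each other and of $W$. By (C4) and (G1), the expected maximum over the group is at most
$$\mathbb E\sup_y\Big\{\sqrt{(v+\eta)\lambda}\,W(y)-(\kappa-2\eta)\lambda\mathcal E(y)\Big\}+\mathbb E\sup_y\Big\{\sqrt{C_\eta\lambda}\sum_ig_iy_i-\eta\lambda\mathcal E(y)\Big\}+O(T\sqrt{\ln\lambda}).$$

On one bridge, summation by parts and completing squares bound the second supremum by $\frac{C_\eta}{2\eta}\sum_j(\sum_{i\ge j}g_i)^2$. This has mean $O(n^2)$, so the second term is $O(Tn)$ in total and is negligible.

A shorter bridge can be extended by zeros, so $M_{n'}\le M_n$ for $n'\le n$. By (4), the first term is at most
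$$(1+o(1))\frac{T}{nt}\Big(\frac{(v+\eta)^2\lambda}{\kappa-2\eta}\Big)^{1/3}M_n.$$
Lemma 3 gives $M_n/n\sim\frac\alpha3\ln\lambda$. Letting $\lambda\to\infty$ and then $\eta\to0$ proves the upper bound.

*Step 3: Lower bound.* Put $A=(v-2\eta)\lambda$ and $K=(\kappa+\eta)\lambda$. Then $\varrho=(A/K^2)^{1/3}$ is of order $\lambda^{-1/3}$.

Let $\mathcal Z_2$ consist of the sequences $z_i=it+y_i$ in which $y$ is a concatenation of $T/(nt)$ bridges of length $n$. Each of these is obtained by rounding $\varrho h$ to $\lambda^{-1}\mathbb Z$, for some bridge $h$ with $\mathcal E(h)\le n\ln^{7/6}n$. The energy bound and the Cauchy–Schwarz inequality give
$$|\Delta y_i|=O(\lambda^{-1/7}),\qquad\|y\|_\infty=O(\varrho n\ln^{7/12}n)=O(\ln^{-1/12}\lambda).$$
So these sequences are regular, and $\ln|\mathcal Z_2|=O(T\ln\lambda)$.

For two members of $\mathcal Z_2$ and large $\lambda$, we have $C_\eta\|d\|_2^2\le\eta\|d\|_1$. Thus (C4) gives $\operatorname{Var}(G(z)-G(z'))\ge A\|d\|_1-C_\eta T$. By (G1) and (6),
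$$\Gamma(\mathcal Z_2)\ge\mathbb E\max_y\{\sqrt A\,W(y)-K\mathcal E(y)\}-O(T\sqrt{\ln\lambda}).$$

The maximum splits over the bridges. In terms of $h$, rounding moves each coordinate by at most $1/n$ within $[-n^2,n^2]$. This changes $\mathcal E(h)$ by $o(n)$. By the Brownian modulus of continuity, the largest change in $W(h)$ also has mean $o(n)$. Scaling as in (4) and using the restricted form of Lemma 3, we obtain
$$\Gamma(\mathcal Z_2)\ge(1-o(1))\frac{T}{nt}(A^2/K)^{1/3}\alpha n\ln n .$$
Since $D\le D_{\mathcal Z_2}$, the lower bound follows from (8) on letting $\eta\to0$. ∎

## V. Caching with Renewal Arrivals

In this section, we return to the model of Section II. We assume that $L/\lambda\to s=\int_0^{t_0}xp(x)\,dx$, where $t_0>0$ and $p$ is continuous and positive near $t_0$. Then $t\to t_0$ and $\kappa=p(t_0)$.

### A. A Slotted Model

Choose a bounded nonnegative integer variable $\nu$ with mean $1$ and variance $c^2$. In the *slotted model*, independent batches distributed as $\nu$ arrive at the times $j/\lambda$, $j\ge1$. The delays are as before.

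**Lemma 5.** The slotted model satisfies (C1)–(C4) with $v=2P(t_0)+(c^2-1)P(t_0)^2$.

*Proof:* The slots make independent bounded contributions. This gives (C3) with $R=0$, and the second moment bound. The mean of $N(a,b)$ is a Riemann sum of the monotone function $P$, which gives (C1).

The first part of (C2) follows from Hoeffding's inequality and a union bound over $a,b\in\lambda^{-1}\mathbb Z$, extended to all $a,b$ by monotonicity. The number of endpoints in a window of length $1/\lambda$ is a sum of independent bounded nonnegative variables with total mean $O(1)$. Chernoff's bound gives the second part.

For (C4), let $z^+(\tau)$ be the first cut of $z$ after $\tau$. An item arriving at $\tau$ is counted in $N(z)$ exactly when $X\le z^+(\tau)-\tau$. Its contribution to $N(z)-N(z')$ therefore has a sign determined by $\tau$, and is nonzero with probability
$$f(\tau)=\big|P(z^+(\tau)-\tau)-P(z'^+(\tau)-\tau)\big|.$$
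The slot at $\tau$ contributes variance $f+(c^2-1)f^2$. Since $f$ has total variation $O(T)$,

$$\operatorname{Var}(N(z)-N(z'))=\lambda\int_0^T\big[f+(c^2-1)f^2\big]d\tau+O(T). \tag{9}$$

Fix a small $\delta>0$, and call gap $i$ *bad* if $\max\{|d_{i-1}|,|d_i|\}>\delta$. There are at most $2\|d\|_2^2/\delta^2$ bad gaps. Their contribution to the integral is $O(\|d\|_2^2/\delta^2)$, and so is the contribution of their cuts to $\|d\|_1$.

Now consider a good gap $[z_{i-1},z_i]$. Write $o_\delta(1)$ for an error that is uniformly small when $\delta$ is small and $\lambda$ is large. On the initial part of length $d_{i-1}^+$ and the final part of length $d_i^-$, one of the two next cuts is within $\delta$ of $\tau$ and the other is at distance $t+O(\delta)$. Hence $f=r+o_\delta(1)$ there.

The remaining part has length $\ell=t+O(\delta)$. On it, $f=P(u+|d_i|)-P(u)$ with $u$ ranging over $(0,\ell)$, so
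$$\int f=\int_\ell^{\ell+|d_i|}P-\int_0^{|d_i|}P=(r+o_\delta(1))|d_i|.$$
Since $P$ is uniformly continuous, $\int f^2=o_\delta(1)|d_i|$ on this part.

Finally, $\sum_i(d_{i-1}^++d_i^-)=\|d\|_1$. The integral in (9) therefore equals
$$\big(2r+(c^2-1)r^2+o_\delta(1)\big)\|d\|_1+O(\|d\|_2^2/\delta^2),$$
which proves (C4). ∎

**Lemma 6.** The values of $\mathbb ED$ in the renewal and slotted models differ by $O(T\ln^3\lambda)$.

*Proof:* Measure time in slots, and let $A(u)$ be either arrival counting process. We use the strong approximations for partial sums [21] and for renewal processes [22]. Given an exponential moment, they provide a Brownian motion $W_0$ such that
$$\sup_{u\le U}|A(u)-u-cW_0(u)|\le C\ln U$$
with probability $1-O(U^{-4})$. The initial delay of the stationary renewal process is $O(\ln U)$ with the same probability, and merely shifts its arrivals.

Take $U=2\lambda T$, couple the two models through $W_0$, and give their $k$th items the same delay. With probability $1-O(\lambda^{-4})$, every run of $C'\ln\lambda$ slots in $[0,U]$ contains more than $2C\ln U$ slotted arrivals, for a suitable $C'$. In the original time scale, corresponding items that arrive by time $T$ in either model then arrive within $O(\ln\lambda/\lambda)$ of each other.

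By the endpoint bound in (C2), the two versions of $N(a,b)$ differ by $O(\ln^3\lambda)$, uniformly in $a$ and $b$. Every gap costs at least $L$, so the two versions of $D$ have ratio $1+O(\ln^3\lambda/\lambda)$. In both models, $D\le L+N(0,T)$ has mean $O(\lambda T)$ and second moment $O(\lambda^4)$. The exceptional event thus contributes $O(1)$, and the lemma follows. ∎

### B. The Optimal Hit Ratio and the Required Buffer Size

**Theorem 2.** In the model of Section II, let $L/\lambda\to s=\int_0^{t_0}xp(x)\,dx$, where $t_0>0$ and $p$ is continuous and positive near $t_0$. Then
$$r_L=\breve r(L/\lambda)-(1+o(1))\frac\alpha3\big(v^2|\breve r''(s)|\big)^{1/3}\frac{\ln\lambda}{\lambda^{2/3}},\qquad v=2\breve r(s)+(c^2-1)\breve r(s)^2.$$

*Proof:* By Lemma 5, Theorem 1 applies to the slotted model. Lemma 6 transfers its conclusion to renewal arrivals. Lemma 1 replaces $\mathbb ED/T$ by $\lambda r_L$ with error $O(1)$. Finally, $|\breve r''(s)|=1/(t_0^3\kappa)$. ∎

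**Corollary 1.** Under the same assumptions on $s$ and $p$, the smallest buffer that attains the hit ratio $\breve r(s)$ has size
$$\lambda s+(1+o(1))\frac\alpha3\Big(\frac{v^2}{p(t_0)}\Big)^{1/3}\lambda^{1/3}\ln\lambda .$$

*Proof:* Apply Theorem 2 with $L=\lceil\lambda s+x\lambda^{1/3}\ln\lambda\rceil$ for fixed $x$. Since $\breve r'(s)=1/t_0$, the difference $r_L-\breve r(s)$ is eventually positive if $x$ exceeds the stated coefficient, and eventually negative if $x$ is smaller. The claim follows because $r_L$ is nondecreasing in $L$. ∎

For comparison, take Poisson arrivals and the timer policy of [1] with mean caching time $s'$. Its hit ratio is $\breve r(s')[1-B(L,\lambda s')]$, where $B$ is the Erlang blocking probability. Both $B(L,L)$ and $B(L,L-\sqrt L)$ are of order $L^{-1/2}$, so the choice $s'=L/\lambda$ loses $O(L^{-1/2})$.

No choice of $s'$ improves this order. If $\lambda s'\le L-\sqrt L$, the factor $\breve r(s')$ already loses $\Omega(L^{-1/2})$. Otherwise, each item finds the buffer full with probability $\Omega(L^{-1/2})$, independently of its delay, and (2) gives the same loss. The timer policy therefore needs $\Theta(\sqrt L)$ spare places, against $\Theta(L^{1/3}\ln L)$ for the optimal policy.

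## VI. Caching with Repeated Requests

In this section, we apply Theorem 1 to classical paging. There are $\lambda$ pages, and each request independently selects page $j$ with probability $\mu_j/\lambda$. We assume that the empirical distribution of the $\mu_j$ converges weakly to a probability law on $(0,\infty)$. This covers uniform popularity and Zipf popularity with exponent below one.

Define $t$ by $\sum_j[1-(1+\mu_jt)e^{-\mu_jt}]=L$, and put
$$r=1-\frac1\lambda\sum_j\mu_je^{-\mu_jt},\qquad\kappa=\frac1\lambda\sum_j\mu_j^2e^{-\mu_jt},\qquad v=\frac2\lambda\sum_j\mu_j\big(e^{-\mu_jt}-e^{-2\mu_jt}\big).$$
Here $r$ is the hit ratio of VMIN with mean occupancy $L$, when requests occur at the times of a Poisson process of rate $\lambda$.

**Theorem 3.** Under the above assumption on the popularities, let $L/\lambda\to s\in(0,1)$. The long-run hit ratio of optimal offline paging is
$$r-(1+o(1))\frac{\alpha}{3t}\Big(\frac{v^2}{\kappa}\Big)^{1/3}\frac{\ln\lambda}{\lambda^{2/3}},$$
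whether or not a requested page must enter the cache.

*Proof:* Let the pages be requested by independent Poisson processes of rates $\mu_j$. This does not change the long-run hit ratio. The request intervals now join consecutive requests for the same page, and the optimum with optional admission is $r_L$. With compulsory admission, the optimum lies between $r_{L-1}$ and $r_L$. Replacing $L$ by $L-1$ changes $r$ by $O(1/\lambda)$, so it suffices to treat $r_L$.

Take $P(x)=1-\lambda^{-1}\sum_j\mu_je^{-\mu_jx}$. By weak convergence, $t,r,\kappa,v$ have positive finite limits, and $p$ converges locally uniformly on $(0,\infty)$. By Theorem 1 and Lemma 1, it remains to check (C1)–(C4).

If $A(a,b)$ counts all requests in $[a,b]$, then

$$N(a,b)=A(a,b)-\lambda+\sum_j\mathbf 1\{\text{page }j\text{ is not requested in }[a,b]\}. \tag{10}$$

This gives (C1). Condition (C2) follows as in Lemma 5, from Poisson tail bounds and Hoeffding's inequality.

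For (C3), take $R=A(0,T)-\lambda T$. Let $\xi_{j,k}(z)$ be the centered number of gaps that begin in $[k,k+1)$ and contain no request for page $j$. It is bounded, and depends only on the requests for page $j$ in $[k,k+1+2t]$.

For (C4), fix a page of rate $\mu$. Let $I_i$ and $I_i'$ be the $i$th gaps of $z$ and $z'$. By (10), the page contributes $\sum_iY_i$ to $N(z)-N(z')$, where
$$Y_i=\mathbf 1\{\text{no request in }I_i\}-\mathbf 1\{\text{no request in }I_i'\}.$$
Define bad gaps as in Lemma 5. Each $Y_i$ is independent of all but boundedly many others. Hence the covariances that involve a bad gap total $O(\|d\|_2^2/\delta^2)$. Variables belonging to nonadjacent good gaps are independent.

The function $\psi(x)=e^{-\mu x}$ has its first two derivatives bounded on $[t/2,\infty)$, uniformly in $\mu$. For a good gap, it follows that $\mathbb EY_i=O(|d_{i-1}|+|d_i|)$ and
$$\mathbb EY_i^2=\psi(|I_i|)+\psi(|I_i'|)-2\psi(|I_i\cup I_i'|)=(\mu e^{-\mu t}+O(\delta))(|d_{i-1}|+|d_i|).$$

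For adjacent good gaps, assume by symmetry that $d_i\ge0$, and put $\ell=z_{i+1}-z_{i-1}$. Then
$$\begin{aligned}\mathbb EY_iY_{i+1}&=\psi(\ell)+\psi(\ell-d_{i-1}+d_{i+1})-\psi(\ell-d_{i-1})-\psi(\ell+d_{i+1}-d_i)\\&=-(\mu e^{-2\mu t}+O(\delta))|d_i|+O(|d_{i-1}d_{i+1}|).\end{aligned}$$

Adding the variances and covariances gives
$$\operatorname{Var}\sum_iY_i=\big(2\mu(e^{-\mu t}-e^{-2\mu t})+O(\delta)\big)\|d\|_1+O(\|d\|_2^2/\delta^2),$$
uniformly in $\mu$. Summing over the independent pages proves (C4). ∎

## VII. Numerical Examples

In this section, we evaluate the formulas for $p(x)=e^{-x}$. A target hit ratio $r$ requires $t=-\ln(1-r)$ and $s=r-(1-r)t$, and gives $\kappa=1-r$. Paging with uniform popularity has the same infinite-buffer tradeoff, but has $v=2r(1-r)$.

The table lists $(v^2/\kappa)^{1/3}$, which is the required spare buffer in units of $\frac\alpha3\lambda^{1/3}\ln\lambda$.

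| $r$ | $s$ | Periodic ($c^2=0$) | Poisson ($c^2=1$) | Bursty ($c^2=2$) | Uniform paging |
|---|---|---|---|---|---|
| 0.5 | 0.153 | 1.04 | 1.26 | 1.46 | 0.79 |
| 0.9 | 0.670 | 2.14 | 3.19 | 4.08 | 0.69 |

Traffic models with the same infinite-buffer tradeoff can thus need quite different margins. Periodic pushing multiplies the Poisson margin by $(1-r/2)^{2/3}$, but does not remove it, because the request times remain random.

These values are asymptotic coefficients, not simulation results. Some errors in our proof are smaller than the main term only by a power of $\ln\lambda$, so we make no claim of accuracy for moderate buffers.

## VIII. Conclusions

We have determined the leading-order cost of replacing a mean storage constraint by a finite buffer when the RDI is exact. For light-tailed renewal arrivals and a delay density that is continuous and positive near the threshold, the loss in hit ratio is asymptotic to a constant times $\lambda^{-2/3}\ln\lambda$. The same law holds for offline paging under the popularity assumptions of Section VI. In both cases, the traffic enters only through the curvature of the infinite-buffer tradeoff and one variance coefficient.

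The exact value of $\alpha$ remains unknown. Inexact RDI, delay distributions with atoms, and unequal item sizes are not covered by these results.

## Appendix: Proof of Lemma 3

The multiscale decomposition and the tent construction follow [12], [15]. We estimate both with (G1).

*Existence and upper bound.* Write a bridge of length $ab$ as $h=u+w$. Here $u$ interpolates the values $h_{ja}=aU_j$ linearly, and $w$ consists of $b$ bridges of length $a$. Then
$$\mathcal E(h)=a\mathcal E(U)+\mathcal E(w),\qquad\|h-h'\|_1\le a^2\|U-U'\|_1+\|w-w'\|_1.$$
Compare $W(h)$ with $aW'(U)+W''(w)$, where $W'$ and $W''$ are independent copies of $W$. By (G1), $M_{ab}\le aM_b+bM_a$. Thus $M_{2^k}/2^k$ is subadditive in $k$, and Fekete's lemma gives the limit, with $\alpha\le M_2/(2\ln2)$. By [23], $M_2=\mathbb E\max_x\{W_1(x)-x^2\}=0.790\ldots$, so $\alpha<0.58$.

*Lower bound.* Let $n=4^k$. For $j=1,\dots,k$, partition $[0,n]$ into intervals of length $4^j$. On each interval, of half-width $w$ say, place a tent of height $\pm xw$. Let $h$ be the sum of all the tents. Their slopes are orthogonal, so $\mathcal E(h)=x^2\sum w=x^2kn/2$.

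A tent has $\ell^1$ norm $xw^2$, and the norms of all its descendants add up to at most $xw^2/3$. Given two sign patterns, apply the triangle inequality on the support of each maximal tent where they differ. This yields
$$\|h-h'\|_1\ge x\sum_{\text{differing tents}}w^2.$$
The right side is the increment variance of the field $\frac{\sqrt x}{2}\sum\pm wg$, with an independent standard normal $g$ for each tent. Hence (G1) gives
$$M_n\ge\frac{kn}{2}\Big(\sqrt{\frac{x}{2\pi}}-x^2\Big).$$
Taking $x=0.215$ shows that $\alpha>0.05$.

*Energy restriction.* Put $Y(\rho)=\sup\{W(h):\mathcal E(h)\le\rho\}$ and $\rho_0=n\ln n$. Then $\mathbb EY(\rho_0)\le M_n+\rho_0\le C\rho_0$. Gaussian concentration gives $\operatorname{Var}Y(\rho_0)\le\sup\|h\|_1\le n\sqrt{2n\rho_0}\le C\rho_0^2$. By Brownian scaling, $\mathbb EY(\rho)^2\le C\rho_0^{3/2}\rho^{1/2}$ for all $\rho>0$.

The zero bridge has value $0$. Excluding the bridges with energy above $\rho_1=n\ln^{7/6}n$ therefore reduces the expected supremum by at most
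$$\sum_{j\ge0}\mathbb E\big(Y(2^{j+1}\rho_1)-2^j\rho_1\big)^+\le\sum_{j\ge0}\frac{\mathbb EY(2^{j+1}\rho_1)^2}{2^j\rho_1}\le C\rho_0^{3/2}\rho_1^{-1/2}=o(n\ln n).\qquad∎$$
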